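# Sharp Graph-Size Limits of the Markov Privacy Threshold in Bayesian Time Series Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymized traces of $n$ users can be re-identified by matching them to records of earlier behavior. For Markov traces on a fixed graph with $d$ free transition probabilities, privacy is known to be lost when the shorter of the two records reaches length about $n^{2/d}$. We determine how fast the graph may grow before this law fails, assuming uniformly distributed transition matrices, fixed starting states, and at least two successors per state. The threshold is $n^{(2+o(1))/d}$ on every strongly connected graph if $d=o((\log n)^{1/2})$. If in-degrees equal out-degrees, it suffices that $d=o((\log n)^{2/3})$. Examples show that both ranges are best possible. On a path with many more than $(\log n)^{2/3}$ states, with all traces started at one end, the sharp transition disappears. At length $\exp(t(\log n)^{1/3})$ the optimal matching probability tends to a limit strictly between $0$ and $1$ for every $t>0$, and we determine this limit. If the two records start at opposite ends of such a path, of polylogarithmic size, the shorter length alone no longer determines privacy.

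## I. Introduction

Navigation services, wearable sensors and other connected devices collect long time series about their users. These traces are commonly released under pseudonyms. Since people behave differently from one another, an adversary who holds earlier traces of the same users can undo this protection by statistical matching. A system designer therefore needs to know how long a trace may be before a pseudonym stops working.

Optimal matching tests for a fixed number of users are studied in [1], [2]. A Bayesian model with many users, whose distributions are known to the adversary, is developed in [3], [4]. Takbiri, Goeckel, Houmansadr and Pishro-Nik [5] replace this knowledge by training traces of length $l$. For observed traces of length $m$ on a Markov graph with $r$ states and edge set $E$, they show that the $m$–$l$ plane has two regions. Users have perfect anonymity when $\min(m,l)$ is polynomially below $n^{2/d}$, where $d=|E|-r$, and no privacy when it is polynomially above. Extensions to dependent users appear in [6], [7].

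The Markov results in this line of work keep the graph fixed. Related work on database alignment treats exact recovery [8], jointly stationary records [9], and Gaussian features of growing dimension [10]. A growing Markov graph raises a different difficulty: the chain itself decides which of its parameters are observed, and how often.

We study the model of [5] on graphs that grow with $n$. We assume the uniform prior, fixed starting states, and at least two successors per state.

First, we extend the threshold of [5] to all strongly connected graphs with $d=o((\log n)^{1/2})$. For *balanced* graphs, in which in-degrees equal out-degrees, we extend it to $d=o((\log n)^{2/3})$. Every network of two-way roads is balanced.

Second, we show that neither range can be enlarged, even to a small constant multiple of the stated power of $\log n$. In our two examples, with a common starting state, the logarithm of the critical length stops decreasing as states are added. It remains of order $(\log n)^{1/2}$ and $(\log n)^{1/3}$, respectively.

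Third, we show that the two-region picture itself fails on long paths. With a common starting state, a nondegenerate limiting curve replaces the sharp boundary. With opposite starting states, the longer of the two lengths also matters. None of this contradicts [5], where the graph is fixed.

The key observation is that a Markov trace with a random transition matrix is a random walk in a random environment. We borrow the time-reversal lemma of Sabot [11], [12], and the description of one-dimensional walks by a random potential, due to Sinai [13] and Golosov [14]. Andreoletti [15] showed that logarithms of visit counts estimate this potential. The expansion in Lemma 2 is a form of the classical rule of $\frac12\log N$ nats per parameter [16]. To our knowledge, the size limits and the limiting matching probability are new.

Section II gives the model and three lemmas. Section III treats general graphs. Sections IV and V analyze the two examples, and Section VI concludes.

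## II. Framework

There are $n$ users. User $u$ has a training trace $\mathbf W_u$ of length $l$ and an actual trace $\mathbf X_u$ of length $m$. Logarithms are natural, limits are taken as $n\to\infty$, and
$$L=\log n,\qquad h=\log\min(m,l).$$
"With high probability" means with probability tending to $1$. The symbols $O_P$ and $o_P$ denote bounds in probability.

### A. Models and Metrics

***Data Points Model:*** Let $G=G_n$ be a strongly connected directed graph on $\{1,\dots,r\}$ with edge set $E$. Loops are allowed. State $x$ has $d_x\ge2$ successors, and $d=|E|-r$. Thus $r\le d$ and $|E|\le 2d$.

Each user independently draws a transition matrix on $G$ from the uniform prior: its rows are independent and uniform on their simplices. Given this matrix, $\mathbf W_u$ and $\mathbf X_u$ are independent trajectories. All training traces start at one fixed, public state, and so do all actual traces, as in [3]. The two states may differ.

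***Anonymization Mechanism:*** An independent uniform permutation $\Pi$ is drawn, and $\mathbf Y_{\Pi(u)}=\mathbf X_u$ is released.

***Adversary Model:*** The adversary knows the model and observes $\mathbf W=(\mathbf W_u)_u$ and $\mathbf Y=(\mathbf Y_j)_j$. Let $P_c$ be the largest achievable probability of guessing $\Pi(1)$. Let $P_e^*(k)$ be the smallest achievable error probability in estimating the data point $X_1(k)$. We use the two definitions of [5].

**Definition 1.** User 1 has *no privacy* at time $k$ if $P_e^*(k)\to0$.

**Definition 2.** User 1 has *perfect anonymity* if $H(\Pi(1)\mid\mathbf W,\mathbf Y)\to\infty$.

If $P_c\to1$, there is no privacy at any time. If $P_c\to0$, there is perfect anonymity, because the conditional entropy is at least $-\log P_c$.

### B. Preliminary Lemmas

Let $p$ be the transition matrix of user 1, and $\pi$ its stationary distribution. Let $N_x$ and $M_x$ count the departures from $x$ in $\mathbf W_1$ and $\mathbf X_1$. Write $P(\mathbf w,\mathbf x)$ for the law of these two traces, averaged over $p$, and put
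$$\imath(\mathbf w,\mathbf x)=\log\frac{P(\mathbf w,\mathbf x)}{P(\mathbf w)P(\mathbf x)},\qquad \imath=\imath(\mathbf W_1,\mathbf X_1).$$
Finally, let $Q_j=\mathbb P(\Pi(1)=j\mid\mathbf W,\mathbf Y)$ and $Q=Q_{\Pi(1)}$.

The first lemma reduces matching to the law of $\imath$, which need not be concentrated. It combines Shannon's threshold argument with the entropy count of [9], applied to a subpopulation.

**Lemma 1.** For any prior, $\mathbb E\,|\log Q+(L-\imath)_+|\le3$, and for every $\gamma>0$,
$$\mathbb P(\imath>L+\gamma)-e^{-\gamma}\le P_c\le\mathbb P(\imath>L-\gamma)+6/\gamma+e^{-\gamma/2}.\tag{1}$$
In particular, if $\imath/L$ converges in law to $\zeta$ and $\mathbb P(\zeta=1)=0$, then
$$P_c\to\mathbb P(\zeta>1),\qquad H(\Pi(1)\mid\mathbf W,\mathbf Y)/L\to\mathbb E(1-\zeta)_+ .\tag{2}$$

*Proof.* Put $Z=\log Q+(L-\imath)_+$ and $\phi(\mathbf w,\mathbf x)=\min\{1,e^{\imath(\mathbf w,\mathbf x)}/n\}$. For $u\ne1$ we have $\mathbb Ee^{\imath(\mathbf W_1,\mathbf X_u)}=1$. Conditioning on the observations gives
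$$\mathbb Ee^{-Z}=\mathbb E\frac{\phi(\mathbf W_1,\mathbf X_1)}{Q}\le\mathbb E\sum_j\phi(\mathbf W_1,\mathbf Y_j)\le2 .$$
Hence $\mathbb EZ_-\le2/e$.

Next let $q=\mathbb P(\imath\le L)$. If $q=0$, then $\mathbb EZ\le0$. Otherwise, reveal the set $B=\{u:\imath(\mathbf W_u,\mathbf X_u)\le L\}$ and the values of $\Pi$ outside $B$. The $K=|B|$ remaining pairs are i.i.d. with law $P'=P(\cdot\mid\imath\le L)$, and their matching is uniform. The mutual information $I'$ of such a pair is at most the divergence of $P'$ from any product law, so
$$I'\le\mathbb E[\imath\mid\imath\le L]-\log q .$$
The observed traces of these users have entropy at most $K$ times the sum of the two marginal entropies of $P'$. Given their matching, they have entropy $KH(P')$. They therefore reveal at most $KI'$ about the matching, and
$$nH(\Pi(1)\mid\mathbf W,\mathbf Y)\ge H(\Pi\mid\mathbf W,\mathbf Y)\ge\mathbb E[\log K!-KI'].$$
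By Jensen's inequality, $\mathbb E\log K!\ge nq\log(nq)-nq$. Since $H(\Pi(1)\mid\mathbf W,\mathbf Y)=-\mathbb E\log Q$, we get $\mathbb EZ\le q-2q\log q\le2e^{-1/2}$. Thus $\mathbb E|Z|\le2e^{-1/2}+4/e<3$.

The probability that a guess is correct and $Q\le e^{-\gamma/2}$ is at most $e^{-\gamma/2}$. The event $\{Q>e^{-\gamma/2},\ \imath\le L-\gamma\}$ forces $Z>\gamma/2$, so it has probability at most $6/\gamma$. This proves the upper bound in (1).

For the lower bound, choose $j$ to maximize $\imath(\mathbf W_1,\mathbf Y_j)$. Each wrong candidate exceeds $L+\gamma$ with probability at most $e^{-\gamma}/n$. Finally, (2) follows from (1) with $\gamma=\sqrt L$, from $\mathbb E|Z|\le3$, and from $\mathbb E\,\imath_-\le\mathbb Ee^{-\imath}\le1$. ∎

The quantity $\imath$ is symmetric in the two traces, so we may assume $m\le l$ when estimating it. Let $J=\log[P(\mathbf X_1\mid p)/P(\mathbf X_1)]$. Let $\imath'$ be the analogue of $\imath$ for initial segments of the traces, of any fixed lengths. Direct summation gives $\mathbb Ee^{\imath'-\imath}\le1$ and $\mathbb Ee^{\imath-J}\le1$. Therefore
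$$\imath'-O_P(1)\le\imath\le J+O_P(1).\tag{3}$$

Whenever $|E|\le L^c$ for a constant $c\ge1$, we put $\Lambda=(2c+1)\log L$. Since $\mathbb P(p(x,y)<s)\le d_xs$, with probability at least $1-1/L$ we have
$$p(x,y)\ge e^{-\Lambda}\quad\text{for all }(x,y)\in E.\tag{4}$$

**Lemma 2.** Suppose that $|E|\le L^c$ and $\log\max(m,l)\le L^c$. With high probability,
$$J=\sum_{x:\,M_x>0}\Big[\frac{d_x-1}2\log(1+M_x)+O(d_x\Lambda^2)\Big],$$
$$\imath=\sum_{x:\,M_xN_x>0}\Big[\frac{d_x-1}2\log\big(1+\min(M_x,N_x)\big)+O(d_x\Lambda^2)\Big].$$

*Proof.* Given $p$, generate each trace from independent lists of i.i.d. successors, one list for each state. Let $\nu_y$ count the successor $y$ among the first $N$ entries of a list at $x$, and let $\mu_y=Np(x,y)$.

Apply the maximal form of Bernstein's inequality on each dyadic range of $N\le\max(m,l)$. Outside an event of probability $O(L^{2c}e^{-\Lambda})=o(1)$, all these counts satisfy $|\nu_y-\mu_y|\le2\sqrt{\mu_y\Lambda}+\Lambda$. Consequently the counts of each trace, and also their pooled counts, satisfy
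$$|\nu_y-\mu_y|\le3\sqrt{\mu_y\Lambda}+2\Lambda.\tag{5}$$

For counts $\nu$ at $x$ with total $N$, define
$$j_x(\nu)=\log\prod_yp(x,y)^{\nu_y}-\log\frac{(d_x-1)!\prod_y\nu_y!}{(N+d_x-1)!}.$$
The fraction is the prior mean of the first product. If $N=0$, then $j_x=0$. For $N\ge1$, Stirling's formula gives
$$j_x(\nu)=\frac{d_x-1}2\log(1+N)+\frac12\sum_y\log\frac{1+N}{1+\nu_y}-\sum_y\psi_y+O(d_x\log d_x),$$
where $\psi_y=\nu_y\log(\nu_y/\mu_y)-\nu_y+\mu_y\ge0$.

Under (4) and (5), every term of the two sums is $O(\Lambda^2)$:

- If $\mu_y\ge100\Lambda$, then $\nu_y\ge\mu_y/2$. Hence $(1+N)/(1+\nu_y)\le2e^\Lambda$. Also $\psi_y\le(\nu_y-\mu_y)^2/\mu_y=O(\Lambda)$.
- If $\mu_y<100\Lambda$, then $\nu_y=O(\Lambda)$, $N\le100\Lambda e^\Lambda$ and $\mu_y\ge e^{-\Lambda}$, which bound both terms.

Let $\nu$ and $\nu'$ be the counts of $\mathbf X_1$ and $\mathbf W_1$. Independence of the rows gives
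$$J=\sum_xj_x(\nu),\qquad\imath=\sum_x\big[j_x(\nu)+j_x(\nu')-j_x(\nu+\nu')\big].$$
A term of the last sum vanishes if $M_xN_x=0$. To finish, note that $(1+M_x)(1+N_x)/(1+M_x+N_x)$ is within a factor of $2$ of $1+\min(M_x,N_x)$. ∎

The third lemma will show that our examples protect a data point as well as an identity.

**Lemma 3.** Suppose that actual traces start at state 1, whose successors are 1 and 2, and that $M_1\to\infty$ in probability. If $q_0=\liminf\mathbb P(\imath\le(1-\epsilon)L)>0$ for some $\epsilon>0$, then $\liminf P_e^*(2)>0$.

*Proof.* Condition on $\mathbf W$ and on the edge counts of every $\mathbf Y_j$. The probability $P(\mathbf w,\mathbf x)$ depends on $\mathbf x$ only through its counts. Hence the $Q_j$ are now determined, and the $\mathbf Y_j$ are independent and uniform among walks with the given counts.

Let $\xi_j=\mathbf 1\{Y_j(2)=1\}$, with conditional mean $\theta_j$. We have
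$$P_e^*(2)=\mathbb E\min\Big\{\sum_jQ_j\xi_j,\ \sum_jQ_j(1-\xi_j)\Big\}.$$
Discard the indices with $Q_j>\delta$. The remaining sums have conditional variance at most $\delta$ and opposite fluctuations. With $\theta=\theta_{\Pi(1)}$, it follows that
$$P_e^*(2)\ge\mathbb E\big[\min(\theta,1-\theta)\mathbf 1\{Q\le\delta\}\big]-\sqrt\delta .$$

Permuting the completed excursions from state 1 preserves the counts. So $\theta$ is the fraction of these excursions of $\mathbf X_1$ that consist of the loop. Since $M_1\to\infty$, the strong law for the list at state 1 gives $\theta-p(1,1)\to0$ in probability, and $p(1,1)$ is uniform on $[0,1]$. Thus $\mathbb P(\min(\theta,1-\theta)<q_0/4)\to q_0/2$.

Lemma 1 gives $\liminf\mathbb P(Q\le\delta)\ge q_0$ for every $\delta>0$. Letting $\delta\to0$, we obtain $\liminf P_e^*(2)\ge q_0^2/8$. ∎

## III. General Markov Chain Model

On a fixed graph, the margins $n^{2/d\pm\alpha}$ of [5] can be written as $n^{(2\pm\epsilon)/d}$. We use the second form, which remains meaningful when $d$ grows.

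### A. Perfect Anonymity Analysis

The anonymity half of the law holds over a wide range of sizes.

**Theorem 1.** In the model of Section II, suppose that

- $d=o(L/\log^2L)$;
- $\min(m,l)\le n^{(2-\epsilon)/d}$ for a fixed $\epsilon>0$.

Then $P_c\to0$, and user 1 has perfect anonymity.

*Proof.* Assume $m\le l$, and apply Lemma 2 with the training trace cut to length $m$. With high probability,
$$J\le\tfrac d2\log m+O(d\Lambda^2)\le(1-\epsilon/2+o(1))L .$$
Now use (3) and (1). ∎

### B. No Privacy Analysis

To make use of all $d$ parameters, the adversary needs every state to be visited often.

**Lemma 4.** Suppose that $|E|\le L^c$. Let $R=d$ in general, and $R=\sqrt r$ if $G$ is balanced. Then, for any fixed starting state,
$$\min_x\log(1+M_x)\ge\log m-O_P(R+\Lambda).$$

*Proof.* ***First Step:*** We show that $\log(1/\pi_{\min})=O_P(d)$ on every graph. Along an edge, $\pi(y)\ge\pi(x)p(x,y)$. Following a simple path from a state with $\pi(x)\ge1/r$, we get
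$$\log\frac1{\pi_{\min}}\le\log r+\sum_x\ \max_{y:(x,y)\in E}\log\frac1{p(x,y)} .$$
The smallest entry of row $x$ is below $s$ with probability at most $d_x^2s$. So the term for $x$ has mean at most $1+2\log d_x\le3(d_x-1)$.

***Second Step:*** We show that $\log(1/\pi_{\min})=O_P(\sqrt r)$ on balanced graphs. We use the time-reversal lemma of [11], [12], in the case of unit Dirichlet weights:

> If $G$ is finite, strongly connected and balanced, and $p$ has the uniform prior, then $\check p(y,x)=\pi(x)p(x,y)/\pi(y)$ has the uniform prior on the reversed graph.

The variable $-\log p(x,y)$ is distributed as $\sum_{j=1}^{d_x-1}\mathcal E_j/j$, with independent standard exponentials $\mathcal E_j$. Its mean $\beta_x$ lies in $[1,1+\log r]$, and its fourth central moment is bounded by an absolute constant. Put $U(x)=\log\pi(x)-\beta_x$. On each edge $(x,y)$,
$$U(y)-U(x)=[\log p(x,y)+\beta_x]-[\log\check p(y,x)+\beta_y].$$
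Along a simple directed path of length $k$, the first brackets are independent and centered, and so are the second brackets. The total increment of $U$ therefore has $L^4$ norm $O(\sqrt k)$.

Take a spanning tree directed away from its root, and let $x_0,\dots,x_{2r-2}$ be its depth-first tour. The tree path between $x_i$ and $x_j$ has length at most $|i-j|$ and consists of at most two directed paths. Hence $\|U(x_i)-U(x_j)\|_4\le C\sqrt{|i-j|}$. Splitting $[0,i]$ into dyadic intervals, at most one of each length, gives
$$\mathbb E\max_i|U(x_i)-U(x_0)|\le\sum_{s\ge0:\,2^s\le2r}(2r/2^s)^{1/4}\,C2^{s/2}=O(\sqrt r).$$
The claim follows because $\max_x\pi(x)\ge1/r$.

***Third Step:*** Fix $p$ satisfying (4). The mean time between traversals of an edge $(x,y)$ is $1/(\pi(x)p(x,y))$, and this bounds the mean time to reach $y$ from $x$. From anywhere, the mean wait for the next departure from a given state is thus at most $T=re^\Lambda/\pi_{\min}$.

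By Markov's inequality, departure number $\lfloor m/(Te^\Lambda)\rfloor$ occurs within $m-1$ steps, except with probability $e^{-\Lambda}$. A union bound over the states completes the proof. ∎

**Theorem 2.** In the model of Section II, suppose that

- $d=o(L^{1/2})$, or $G$ is balanced and $d=o(L^{2/3})$;
- $\min(m,l)\ge n^{(2+\epsilon)/d}$ for a fixed $\epsilon>0$.

Then $P_c\to1$, and user 1 has no privacy at any time.

*Proof.* Cut both traces to length $\lceil n^{(2+\epsilon)/d}\rceil$. Lemmas 2 and 4 give
$$\imath'\ge(1+\epsilon/2)L-O_P(dR+d\Lambda^2).$$
In both cases $dR+d\Lambda^2=o(L)$. Now use (3) and (1). ∎

Theorems 1 and 2 also hold if the density of the prior, relative to the uniform prior, lies between two fixed positive constants. Such a change alters $\imath(\mathbf w,\mathbf x)$ by $O(1)$ and preserves events of high probability.

## IV. Restart Chain Model

The *restart chain*, a version of the textbook winning-streak chain, has edges $x\to\min(x+1,r)$ and $x\to1$. It is irreducible and aperiodic, and $d=r$. On this graph the threshold leaves $n^{2/d}$ as soon as $r$ is of order $\sqrt L$.

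**Theorem 3.** For the restart chain with all traces started at state 1, suppose that

- $r/\sqrt L\to\rho\in(0,\infty]$;
- $h/\sqrt L\to t\in(0,\infty)$.

Define
$$t^*=\begin{cases}2/\rho+\rho/2,&\rho\le2,\\ 2,&\rho\ge2.\end{cases}$$
If $t<t^*$, then $P_c\to0$ and $\liminf P_e^*(2)>0$. If $t>t^*$, then $P_c\to1$.

The law $n^{2/d}$ would put the transition at $t=2/\rho$, which is smaller than $t^*$ for every $\rho>0$. Thus the condition $d=o(L^{1/2})$ in Theorem 2 is best possible.

*Proof.* Assume $m\le l$, and cut the training trace to length $m$. We estimate $\imath'$ and $J$.

We may assume $r\le\lceil L\rceil$. Indeed, we will see that on the graph with $\lceil L\rceil$ states the cut traces miss the last state with high probability. On this event they can be coupled to agree with the traces on any larger restart chain, with the same values of $\imath'$ and $J$.

***First Step:*** Let $a_x$ be the probability of the forward move at $x$, and let $S_x=\sum_{y<x}\log(1/a_y)$. Then $\pi(x)=\pi(1)e^{-S_x}$ for $x<r$, and $\pi(r)=\pi(1)e^{-S_r}/(1-a_r)$. Under (4), this gives $\log\pi(x)=-S_x+O(\Lambda)$.

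Since $\pi(1)p^k(1,x)\le\pi(x)$, we have $\mathbb E[M_x\mid p]\le m\pi(x)/\pi(1)$. In the other direction, traversals of the edge $(x,1)$ form a renewal process with mean gap $1/(\pi(x)(1-a_x))$. Apply Markov's inequality to $M_x$ and to the renewal times, each with failure probability $e^{-\Lambda}$. With high probability, for all $x$,
$$\log(1+M_x)=(h-S_x)_++O(\Lambda),$$
and $M_x=0$ whenever $S_x>h+C\Lambda$, for a constant $C$. The same holds for $N_x$.

***Second Step:*** The increments of $S_x$ are independent standard exponentials. Hence $S_x=x+o_P(\sqrt L)$ uniformly for $x=O(\sqrt L)$, and with high probability only $O(\sqrt L)$ states are visited. By Lemma 2, both $\imath'/L$ and $J/L$ converge in probability to
$$\zeta=\frac12\int_0^\rho(t-s)_+\,ds .$$
By (3), so does $\imath/L$. The number $\zeta$ increases strictly with $t$ and equals $1$ at $t^*$. Lemmas 1 and 3 complete the proof. ∎

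## V. Path Model

The *path* has edges $x\to\min(x+1,r)$ and $x\to\max(x-1,1)$, which we call right and left moves. It is irreducible, aperiodic and balanced, and $d=r$.

### A. Common Starting State

Let $v$ be a Brownian motion started at $0$, with variance $\pi^2/3$ per unit time. In this section $\pi$ denotes the usual constant. For $t>0$ and $\rho\in(0,\infty]$, define
$$\tau=\rho\wedge\inf\Big\{s:\ v(s)-\min_{[0,s]}v=t\Big\},$$
$$A(t,\rho)=\int_0^\tau\Big[\max\Big\{\max_{[s,\tau]}v,\ t+\min_{[0,\tau]}v\Big\}-v(s)\Big]ds .$$
One can picture $v$ as a landscape with walls at $0$ and $\rho$. If water is poured in at $0$ until it is somewhere $t$ deep, then $A(t,\rho)$ is the amount of water used.

**Theorem 4.** For the path with all traces started at state 1, suppose that

- $r/L^{2/3}\to\rho\in(0,\infty]$;
- $h/L^{1/3}\to t\in(0,\infty)$.

Then
$$P_c\to F(t,\rho):=\mathbb P(A(t,\rho)>2),\qquad\frac{H(\Pi(1)\mid\mathbf W,\mathbf Y)}{L}\to\mathbb E\Big(1-\frac{A(t,\rho)}2\Big)_+>0,$$
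and $\liminf P_e^*(2)>0$. Moreover, $F(t,\rho)=0$ if $t\rho\le2$, and $0<F(t,\rho)<1$ if $t\rho>2$.

For finite $\rho$, the lengths $m=l=\lceil n^{C/d}\rceil$ correspond to $t\rho=C$. So no constant $C$, however large, gives the conclusion of Theorem 2, and the condition $d=o(L^{2/3})$ is best possible.

*Proof.* As in Theorem 3, assume $m\le l$ and cut the training trace to length $m$. The argument below applies whenever $2r\le L^c$, and shows that only $O_P(L^{2/3})$ states are visited. The coupling used in Theorem 3 then covers larger $r$.

***First Step: visit counts.*** Let $a_x$ be the probability of the right move at $x$. Define the potential
$$V(x)=\sum_{y=1}^x\log\frac{1-a_y}{a_y}\quad(0\le x\le r),\qquad V(r+j)=V(r)+j\quad(j\ge1).$$
For $b>0$, let $z(b)$ be the first $z\ge1$ with $V(z)-\min_{[1,z]}V\ge b$. Put
$$D_b(x)=\max_{[x,z(b)]}V-V(x)\qquad(1\le x\le z(b)\wedge r),$$
and $D_b(x)=0$ for larger $x$. Fix $p$ satisfying (4). The steps of $V$ are at most $\Lambda$ in absolute value, so $b\le\max_xD_b(x)\le b+\Lambda$.

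Continue the trajectory indefinitely. For $z\le r$, let $T_z$ be the time of the first right move from $z$. Attach independent standard exponential marks to the right moves from $r$, and let $T_{r+j}$ be the time of the first one whose mark exceeds $j$.

The chain is the walk on a network with conductance $e^{-V(x)}$ between $x$ and $x+1$. The two loops have conductances $e^{-V(0)}$ and $e^{-V(r)}$. Stopping at $T_z$ amounts to absorption through an edge of conductance $e^{-V(z)}$.

For $x\le z\wedge r$, the number of departures from $x$ up to $T_z$ is geometric on $\{1,2,\dots\}$. Its mean is the total conductance at $x$ times the resistance from $x$ to the absorbing point:
$$\frac{e^{-V(x)}}{a_x}\Big(e^{V(z)}+\sum_{x\le y<z\wedge r}e^{V(y)}\Big).$$
For $z=z(b)$, the logarithm of this mean lies in $[D_b(x),D_b(x)+2\Lambda]$.

A geometric variable is within a factor $e^\Lambda$ of its mean, except with probability $2e^{-\Lambda}$. So for any given $b$, with high probability, all these counts have logarithms in $[D_b(x)-\Lambda,D_b(x)+3\Lambda]$. Summing the counts gives
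$$b-\Lambda\le\log T_{z(b)}\le b+5\Lambda .$$
Take $b=h\pm\eta$ with $\eta=6\Lambda$. Then $T_{z(h-\eta)}\le m-1\le T_{z(h+\eta)}$. Therefore, with high probability, for all $x$,
$$D_{h-\eta}(x)-\Lambda\le\log(1+M_x)\le D_{h+\eta}(x)+4\Lambda,\qquad M_x=0\ \text{ if }x>z(h+\eta).\tag{6}$$
The same bounds hold for $N_x$, with the same potential.

***Second Step: scaling limit.*** Up to state $r$, the increments of $V$ are independent standard logistic variables, with mean $0$ and variance $\pi^2/3$. By Donsker's theorem and Skorokhod representation, we may assume that the walk with these increments, rescaled by $L^{2/3}$ in space and $L^{1/3}$ in height, converges to $v$ locally uniformly.

Let $b=h\pm\eta$ and $\bar z=z(b)\wedge r$. Almost surely, $v(s)-\min_{[0,s]}v$ exceeds $t$ immediately after first reaching it. Hence $\bar z/L^{2/3}\to\tau$. Also $V(z(b))=b+\min_{[1,\bar z]}V+O(\Lambda)$, so for $x\le\bar z$,
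$$D_b(x)=\max\Big\{\max_{[x,\bar z]}V,\ b+\min_{[1,\bar z]}V\Big\}-V(x)+O(\Lambda).$$
Both sums $L^{-1}\sum_xD_{h\pm\eta}(x)$ thus converge in probability to the same variable $A(t,\rho)$.

The errors in (6) and in Lemma 2 total $O_P(L^{2/3}\Lambda^2)=o_P(L)$. By (3), $\imath/L$ converges in law to $A(t,\rho)/2$. In addition, the limit of $D_{h-\eta}(1)/L^{1/3}$ is at least $\max_{[0,\tau]}v>0$. So $M_1\to\infty$ in probability.

***Third Step: the limit has no atoms.*** Let $v^\epsilon$ be $v$ with its piece on $[0,\epsilon]$ replaced by linear interpolation. Almost surely there is $\delta<\rho$ such that $v$ has oscillation less than $t$ on $[0,\delta]$, and attains its maximum and minimum over $[0,\delta]$ at positive times.

If $\epsilon$ is smaller than both times, the replacement changes neither $\tau$ nor the maximum in the integrand. On an event whose probability tends to $1$ as $\epsilon\to0$, we therefore have
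$$A[v]=A[v^\epsilon]-\int_0^\epsilon(v-v^\epsilon)\,ds .$$
The integral is a nondegenerate Gaussian variable independent of $v^\epsilon$. So $A(t,\rho)$ has no atoms, and (2) gives both limits.

***Fourth Step: nondegeneracy.*** The integrand is at most $t$, so $A(t,\rho)\le t\tau\le t\rho$. This gives $F=0$ when $t\rho\le2$. It also gives $\mathbb P(A(t,\rho)<2)\ge\mathbb P(\tau<2/t)>0$. Hence $F<1$, the entropy limit is positive, and Lemma 3 applies.

If $t\rho>2$, choose a finite $\rho'\le\rho$ and $\delta>0$ with $(t-2\delta)\rho'>2$. With positive probability, $|v|<\delta$ on $[0,\rho']$ and $v$ afterwards reaches $t$ before $-\delta$. On this event $\tau\ge\rho'$ and $\min_{[0,\tau]}v\ge-\delta$. Thus $A(t,\rho)\ge(t-2\delta)\rho'>2$, and $F>0$. ∎

### B. The Limiting Curve

On long paths, the limit is determined by solutions of Airy's equation. The proof uses a discrete path decomposition in the spirit of Neveu and Pitman [17].

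**Theorem 5.** We have
$$F(t,\infty)=\mathbb P\Big(A_0>\frac{2\pi^2}{3t^3}\Big),\qquad\text{where}\qquad\mathbb Ee^{-\lambda A_0}=\frac{\int_0^1f(y)\,dy}{f(1)\,g(1)}\quad(\lambda\ge0).$$
Here $f$ and $g$ solve $u''(y)=2\lambda y\,u(y)$, with $f(0)=g'(0)=1$ and $f'(0)=g(0)=0$. In particular, $F(t,\infty)\to1$ as $t\to\infty$.

*Proof.* Let $A_0$ be the area $A(1,\infty)$ computed for a standard Brownian motion. It is almost surely positive. By scaling, $A(t,\infty)$ has the law of $3t^3A_0/\pi^2$. It remains to compute the transform.

Run a simple random walk $S$ until the first time $\sigma$ at which it is $K$ above its running minimum. Put $D_i=\max_{[i,\sigma]}S-S_i$. As in the Second Step above, $K^{-3}\sum_iD_i$ converges in law to $A_0$.

We have $D_\sigma=0$ and $D_{i-1}=(D_i+S_i-S_{i-1})_+$. This recursion is a bijection between step sequences of length $\sigma$ and paths of that length that end at $0$, on the nonnegative integers with a loop at $0$. Each path has weight $2^{-\sigma}$.

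The largest rise of $S$ is $\max_iD_i$. If this equals $K$, the first rise of size $K$ is completed at the first zero of $D$ after its first visit to $K$. The stopping rule therefore selects exactly the following paths: $D$ starts anywhere in $\{0,\dots,K\}$, runs until it first hits $K$, and then runs until it first hits $0$ without visiting $K+1$.

Give each position $j$ the additional weight $e^{-\lambda j/K^3}$. Let $f_K$ and $g_K$ solve
$$u(j+1)+u(j-1)=2e^{\lambda j/K^3}u(j),\tag{7}$$
with $f_K(-1)=f_K(0)=1$, $g_K(0)=0$ and $g_K(1)=1$. By first-step analysis, the first part of the path, started at $j$, has total weight $f_K(j)/f_K(K)$.

The second part has weight $w(K)$, where $w$ solves (7) with $w(0)=1$ and $w(K+1)=0$. The quantity $w(j)g_K(j+1)-w(j+1)g_K(j)$ does not depend on $j$, so $w(K)=1/g_K(K+1)$. Thus
$$\mathbb E\exp\Big(-\lambda K^{-3}\sum_iD_i\Big)=\frac{\sum_{j=0}^Kf_K(j)}{f_K(K)\,g_K(K+1)} .$$
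Equation (7) is a second-difference scheme of mesh $1/K$ for $u''=2\lambda yu$. Hence $f_K(\lfloor Ky\rfloor)\to f(y)$ and $g_K(\lfloor Ky\rfloor)/K\to g(y)$ locally uniformly, which proves the formula. ∎

For large $t$, the adversary on a long path succeeds with limiting probability above $0.99$, while Definition 2 still holds by Theorem 4. On growing graphs, perfect anonymity by itself is therefore a weak guarantee.

### C. Opposite Starting States

Every result so far depends on the lengths only through $\min(m,l)$. This also fails when the two traces begin far apart.

**Theorem 6.** For the path, suppose that

- actual traces start at state 1, and training traces start at state $r$;
- $r/L^{2/3}\to\infty$, and $r$ is at most a fixed power of $L$.

Then the following hold.

(a) If $\log\max(m,l)=o(\sqrt r)$, then $P_c\to0$ and $H(\Pi(1)\mid\mathbf W,\mathbf Y)/L\to1$.

(b) If $\log\max(m,l)/\sqrt r\to\infty$ and $h/L^{1/3}\to\infty$, then $P_c\to1$.

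*Proof.* (a) The upper bounds in (6) hold for a trace of any length $m$, with $h$ replaced by $\log m$. Since $\log m+\eta=o(\sqrt r)$, Donsker's theorem gives $z(\log m+\eta)<r/3$ with high probability. The actual trace then departs only from states in the first third of the path. By reflection, the training trace departs only from states in the last third. So $\imath=0$ with high probability by Lemma 2, and (2) applies.

(b) By reflection and the symmetry of $\imath$, assume $m\le l$. Fix $t>0$. Cut the actual trace to length $\lceil e^{tL^{1/3}}\rceil$, and the training trace to length $\min(l,\lceil e^r\rceil)$. Lemma 4, applied to the training trace, shows that $N_x\ge M_x$ for all $x$ with high probability.

By Lemma 2 and the first two steps of the proof of Theorem 4, $\imath'/L$ converges in law to $A(t,\infty)/2$. Now (3) and (1) give $\liminf P_c\ge F(t,\infty)$. Let $t\to\infty$. ∎

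For example, take $r=\lceil\log^3n\rceil$. Users have perfect anonymity whenever both lengths are polynomial in $n$. Yet an actual trace of length $\lceil e^{\sqrt{\log n}}\rceil$ is matched correctly with high probability when the training length is $\lceil e^{\log^2n}\rceil$.

## VI. Conclusion

Under the uniform prior, with fixed starting states and at least two successors per state, we have found how far the Markov threshold $n^{2/(|E|-r)}$ of [5] extends uniformly over growing graphs.

| Class of graphs | Threshold holds throughout the class for | Example showing sharpness | Critical $\log\min(m,l)$ on much larger examples, started at state 1 |
|---|---|---|---|
| Strongly connected | $d=o((\log n)^{1/2})$ | Restart chain | $(2+o(1))\sqrt{\log n}$, with a sharp transition |
| Strongly connected and balanced | $d=o((\log n)^{2/3})$ | Path | Order $(\log n)^{1/3}$, with limiting curve $F(t,\infty)$ |

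In both examples, a typical user's own transition probabilities make the visits to different states very uneven, so counting parameters overstates what a trace reveals. Natural next questions concern traces started from stationarity, and the thresholds of particular networks, such as planar grids, beyond these sizes.
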